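# Resolution Limits for Extrinsic Mean Shapes of Digitized Contours

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic theory of the Veronese–Whitney mean shape of planar contours assumes exact curves, but the data are pixel images. We determine the cost of digitization when each contour is labeled by arclength from the point farthest from its center of mass. Consider $C^2$ contours with bounded length, a lower bound on reach, a nondegenerate farthest point and a spectral gap. The minimax error from $n$ noise-free images of mesh $h$ then has order $n^{-1/2}+h^{1/2}$ for binary images on a fixed grid, $n^{-1/2}+h^{2/3}$ for binary images on randomly rotated grids, and $n^{-1/2}+h$ for gray-level images. Sharp rates are also given for flatter farthest points. The lower bounds come from two populations of convex contours whose images have exactly the same distribution. The term $h^{2/3}$ survives any choice of lattice of the same density and any fixed number of adaptively placed exposures. We deduce the resolution required by the neighborhood hypothesis test.

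## 1. Introduction

This paper determines how accurately the extrinsic mean shape of a population of contours can be learned from digital images. Ellingson, Patrangenaru and Ruymgaart (2013) [7] parametrize a contour by arclength, starting at the point farthest from its center of mass, and regard its shape as a point of a projective Hilbert space. Extending Bhattacharya and Patrangenaru (2003, 2005) [2, 3] and Munk et al. (2008) [13], they obtain a root-$n$ limit theorem for the Veronese–Whitney (VW) sample mean and a test of a neighborhood hypothesis. Their examples use silhouettes made of pixels, and Section 6.3 of their paper leaves open a formal treatment of the approximation involved.

One might hope that pixel errors average out when the objects are randomly placed. This happens for area. The pixel count on a uniformly translated grid is unbiased, so mean area is estimable at rate $n^{-1/2}$ at any resolution. We show that it fails for the mean shape, whatever estimator is used.

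Our contours are $C^2$, with bounded length and with tangent discs of a fixed radius on both sides. The mean operator has a spectral gap, and the distance from the center falls off near its maximum at least like a power $\beta\ge2$ of arclength, in an averaged sense. Over this class the minimax error from $n$ noise-free images of mesh $h$ has order
$$n^{-1/2}+h^{\nu/\beta},$$
where $\nu$ depends on the imaging scheme. The table shows the nondegenerate case $\beta=2$. Its last column gives the critical order of $1/h$, the number of pixels across an object, for the neighborhood test.

| Images | $\nu$ | Minimax error | Critical $1/h$ |
|---|---|---|---|
| binary, fixed grid | $1$ | $n^{-1/2}+h^{1/2}$ | $n$ |
| binary, randomly rotated grid | $4/3$ | $n^{-1/2}+h^{2/3}$ | $n^{3/4}$ |
| gray-level | $2$ | $n^{-1/2}+h$ | $n^{1/2}$ |

The main step is the construction of two populations whose mean shapes are of order $h^{2/3}$ apart, although their binary images have the same law in every position of the grid.

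The related literature has two parts. In functional data analysis, Cai and Yuan (2011) [6] found the minimax rates for a mean function sampled at finitely many times, and Bigot and Gendre (2013) [4] treated randomly shifted curves. Stöcker et al. (2022) [14] estimate Procrustes means of sparsely sampled plane curves. These papers observe values of the curves. An image records instead which side of the curve each grid point lies on, or how much of each pixel is covered.

In image analysis, Korostelev and Tsybakov (1993) [12] compared regular and random designs for recovering one boundary, and Klette and Rosenfeld (2004) [11] survey the convergence of digital length estimators. Svane (2014) [15] proved that estimators built from local pixel configurations are in general asymptotically biased. For one smooth convex body, the exponent $4/3$ appears in the work of Bárány and Matoušek (2005) [1] on the randomized integer hull. A lower bound for one image does not exclude cancellation across a sample, and a bound for local estimators does not exclude global ones. To our knowledge, no lower bound for all estimators of a mean shape from pixel data was previously available.

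We borrow three ideas. The probability that a random lattice misses a convex set was bounded in [1]. The use of the area of lattice triangles goes back to Jarník (1926) [9]. Hiding a parity from an observer who reads only some of the bits is a standard device in query complexity.

Section 2 defines the populations and the images. Section 3 approximates one contour from its image, and Section 4 constructs the indistinguishable populations. Section 5 gives the minimax rate, and Section 6 treats the neighborhood test. We close with a discussion.

## 2. Extrinsic Means of Contours and Their Digital Images

### 2.1 Similarity shapes of smooth contours

Fix $0<r\le1/2$ and $L_0\ge7$.

**DEFINITION 2.1.** The class $\mathcal K$ consists of the compact Jordan domains $D\subset\mathbb C$ whose boundary is a $C^2$ curve of length $L\le L_0$ that has, at each point, an inner and an outer tangent disc of radius $r$. The inner disc lies in $D$, and the interior of the outer disc misses $D$.

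Let $b(s)$ be a counterclockwise arclength parametrization of $\partial D$, with tangent $T$, outer normal $N$ and curvature $\kappa$. We use the standard normal coordinates $z=b(s)+vN(s)$ on the tube $|v|\le r/2$. There $z\in D$ if and only if $v\le0$, and
$$\nabla v=N(s),\qquad \|\nabla^2v\|\le 2/r,\qquad \nabla s=\frac{T(s)}{1+\kappa(s)v}.\tag{1}$$

The center of mass is $z_D=L^{-1}\int b\,ds$. As in [7], the contour is *regular* if it has a unique point $z_0=b(s_0)$ farthest from $z_D$. We then put
$$R=|z_0-z_D|,\qquad \gamma_D(u)=b(s_0+Lu)-z_D,\quad u\in\mathbb R/\mathbb Z .$$
The shape of $D$ is $x_D=[\gamma_D]\in P(\mathbf H)$, where $\mathbf H$ is the space of centered square integrable complex functions on $\mathbb R/\mathbb Z$.

The VW embedding is $j([\gamma])=\gamma\otimes\gamma/\|\gamma\|^2$. The chord distance is $\rho(x,y)=\|j(x)-j(y)\|$, in the Hilbert–Schmidt norm. If $D$ has law $Q$, the VW mean $\mu_E(Q)$ is the leading eigenline of $\mu(Q)=E\,j(x_D)$, provided the largest eigenvalue is simple.

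To quantify uniqueness of the farthest point, set
$$\omega_D(\varepsilon)=\max\{|u|:\ |u|\le 1/2,\ |\gamma_D(u)|\ge R-\varepsilon\}.$$

**DEFINITION 2.2.** Let $\beta\ge2$, $A>0$ and $0<g\le1/2$. The class $\mathcal Q_\beta$ consists of the laws $Q$ of random regular $D\in\mathcal K$ such that the two largest eigenvalues of $\mu(Q)$ differ by at least $g$, and
$$E\,\omega_D(\varepsilon)\le A\varepsilon^{1/\beta}\qquad\text{for all }\varepsilon>0.\tag{2}$$

Condition (2) holds if $R-|\gamma_D(u)|\ge(|u|/A)^\beta$ for every contour. Since it is an average, it also allows occasional near ties between distant tips. Bounded curvature rules out $\beta<2$.

We need the following well-known perturbation bound (compare Vu and Lei (2013) [17]).

**LEMMA 2.1.** Let $B,B'$ be positive Hilbert–Schmidt operators with leading eigenlines $x,x'$. If the two largest eigenvalues of $B$ differ by at least $g$, then $\rho(x,x')\le2\|B-B'\|/g$.

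**Proof.** Put $H=j(x)-j(x')$. The spectral decomposition of $B$ gives $\langle B,H\rangle\ge g\|H\|^2/2$, while $\langle B',H\rangle\le0$. Subtract and apply the Cauchy–Schwarz inequality. ∎

### 2.2 Digital images

A grid of mesh $h$ is a rotated and translated copy of $h\mathbb Z^2$. Its pixels are the squares of side $h$ centered at the grid points and aligned with the grid. The *binary image* of $D$ is the array recording which grid points belong to $D$; these are called black. The *gray-level image* records the fraction of the area of each pixel covered by $D$.

**DEFINITION 2.3.** We observe one image of each of $n$ independent domains with law $Q$, under one of three schemes.

- **(F)** The images are binary, on the grid $h\mathbb Z^2$. We set $\nu=1$.
- **(R)** The images are binary. Each grid has a uniform orientation and a uniform offset within a pixel, independently of the domains and the other grids. We set $\nu=4/3$.
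- **(G)** The images are gray-level, on grids as in either (F) or (R). We set $\nu=2$.

Throughout, $h\le h_0$ for a sufficiently small $h_0$. Unless stated otherwise, $h_0$ and the positive constants $c,C$ depend only on $r,L_0,\beta,A,g$.

## 3. Approximation of a Contour from Its Image

The shape of $D$ is estimated in three steps.

1. Choose $\tilde D\in\mathcal K$ with the observed binary image. Under (G), require instead that each of its gray levels be within $h$ of the observed level.
2. Let $z^*$ be a black grid point farthest from $z_{\tilde D}$. Under (G), let $z^*$ be a point of $\tilde D$ farthest from $z_{\tilde D}$.
3. Parametrize $\partial\tilde D$ on $\mathbb R/\mathbb Z$, counterclockwise at constant speed, starting from a point nearest to $z^*$. Subtract $z_{\tilde D}$ to obtain $\tilde\gamma$, and put $\tilde x=[\tilde\gamma]$.

These choices can be made measurably. There are only countably many binary images. Under (G), we take the first admissible term of a fixed sequence that is dense in $\mathcal K$ for the area of the symmetric difference. Shapes are invariant under rigid motions, so we may analyze the procedure with $D$ fixed and the grid moving.

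### 3.1 Two contours with the same image

**LEMMA 3.1.** There is a continuous function $f$ on $\mathbb R/L\mathbb Z$, with $|f|\le4h$, that has the following properties.

(i) For $|v|\le r/2$, the point $b(s)+vN(s)$ lies in $\tilde D$ if and only if $v\le f(s)$.

(ii) For each $s$, one of the two signs $\pm$ satisfies $\operatorname{sgn}(f(s))f(s\pm u)\ge|f(s)|-Cu^2$ for all $u\ge0$.

(iii) We have $|z_{\tilde D}-z_D|\le C\|f\|_1$. For any $s_1$, the constant speed parametrizations of $\partial D$ from $b(s_1)$ and of $\partial\tilde D$ from $b(s_1)+f(s_1)N(s_1)$ differ by at most $Ch$.

**Proof.** At a point of $\partial\tilde D$, the inner and outer tangent discs of radius $2h$ each contain a whole pixel in their interior. By Step 1, the first pixel meets $D$ and the second meets its complement. The point is therefore within $4h$ of $\partial D$.

Let $\tilde b(y)$ parametrize $\partial\tilde D$ counterclockwise by arclength, and let $(S(y),V(y))$ be its normal coordinates relative to $D$. Then $|V|\le4h$, and (1) gives $|V''|\le3/r$. Hence $|V'|\le C\sqrt h$. Also by (1),
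$$|S'|=\frac{\sqrt{1-V'^2}}{1+\kappa(S)V}\in[1/2,2].$$
Thus $S$ is a covering map of some degree $d\ne0$.

Slide $\partial\tilde D$ onto $\partial D$ along the normals. This shows that $\partial\tilde D$ winds $d$ times around the points with $v=-r/2$, and zero times around those with $v=r/2$. A counterclockwise Jordan curve has only the winding numbers $0$ and $1$, so $d=1$. Therefore $S$ is an increasing diffeomorphism, and $f=V\circ S^{-1}$ satisfies (i). For (ii), apply Taylor's formula to $V$ in a direction in which $\operatorname{sgn}(f(s))V$ has nonnegative derivative.

Integration by parts gives $\int V'^2=-\int VV''\le C\|f\|_1$. Consequently
$$\int|S'-1|\,dy\le C\int(|V|+V'^2)\,dy\le C\|f\|_1\le Ch .\tag{3}$$
In particular, the length $\tilde L$ of $\partial\tilde D$ differs from $L$ by at most $C\|f\|_1$. Place the origin at $z_D$, so that $\int b(S)S'\,dy=0$. Then
$$\tilde L\,z_{\tilde D}=\int b(S)(1-S')\,dy+\int VN(S)\,dy=O(\|f\|_1).$$
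Finally, if $S(y_1)=s_1$, then (3) gives $S(y_1+\tilde Lu)=s_1+Lu+O(h)$ for $0\le u\le1$. This proves (iii). ∎

### 3.2 The effect of the imaging scheme

The next lemma is a planar case of a bound of Bárány and Matoušek [1]. We include a short proof, based on the flatness theorem of Hurkens (1990) [8]: if a planar convex body has no point of $\mathbb Z^2$ in its interior, then some nonzero $p\in\mathbb Z^2$ makes the oscillation of $\langle p,\cdot\rangle$ on the body at most $1+2/\sqrt3$.

**LEMMA 3.2.** A grid of mesh $h$ with uniform orientation misses a given rectangle with sides $\ell_1,\ell_2$ with probability at most $72h^2/(\ell_1\ell_2)$.

**Proof.** Take $h=1$ and $\ell_1\ge\ell_2$. Let $e$ be the direction of the long side in grid coordinates. If the rectangle is missed, then some nonzero $p\in\mathbb Z^2$ satisfies
$$\ell_1|\langle p,e\rangle|+\ell_2|\langle p,e^\perp\rangle|\le3.$$
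Hence $|p|\le3/\ell_2$ and $|\langle p,e\rangle|\le3/\ell_1$. For a given $p$, the last event has probability at most $3/(\ell_1|p|)$. Now sum over $p$, using $\sum_{0<|p|\le X}|p|^{-1}\le8X$. ∎

For binary images, let $\zeta=R-\max|z-z_D|$, where the maximum is over the black grid points. Under (G), let $\zeta=\|f\|_\infty$. Put $\xi=\zeta+\|f\|_1$.

**LEMMA 3.3.** In each scheme, $\xi\le Ch$ and $E(\xi\mid D)\le Ch^\nu$.

**Proof.** The inner tangent disc of radius $h$ at $z_0$ contains a grid point, so $\zeta\le2h$ for binary images. Together with $|f|\le4h$, this proves the first assertion and settles (F).

*Scheme (R).* For $0<\varepsilon\le2h$, consider the rectangle
$$\{z_0+uT(s_0)-vN(s_0):\ |u|\le\sqrt{r\varepsilon/2},\ \ \varepsilon/2\le v\le\varepsilon\}.$$
It lies in the inner tangent disc of radius $r$. Since $z_0-z_D=RN(s_0)$, its points are at distance at least $R-\varepsilon$ from $z_D$. Lemma 3.2 gives
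$$P(\zeta>\varepsilon\mid D)\le Ch^2\varepsilon^{-3/2}.$$

Now fix $s$ and $0<\varepsilon\le4h$, and suppose $f(s)\ge\varepsilon$. By Lemma 3.1(ii), $f\ge3\varepsilon/4$ on an interval of length $c_1\sqrt\varepsilon$ on one side of $s$. On that side, take the rectangle
$$\{b(s)\pm uT(s)+vN(s):\ 0\le u\le c_2\sqrt\varepsilon,\ \ \varepsilon/4\le v\le\varepsilon/2\},$$
where $2c_2\le c_1$ and $c_2^2<r/4$. By (1), the first normal coordinate of each of its points lies in that interval, and the second differs from $v$ by at most $u^2/r<\varepsilon/4$. The rectangle therefore lies in $\tilde D\setminus D$, and contains no grid point. If $f(s)\le-\varepsilon$, replacing $N$ by $-N$ gives a rectangle in $D\setminus\tilde D$.

These four rectangles depend only on $D,s,\varepsilon$. Hence $P(|f(s)|\ge\varepsilon\mid D)\le Ch^2\varepsilon^{-3/2}$. Integrating the two tail bounds over $\varepsilon>h^{4/3}$ gives $E(\zeta\mid D)\le Ch^{4/3}$ and $E(|f(s)|\mid D)\le Ch^{4/3}$. Fubini's theorem finishes this case.

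*Scheme (G).* Write $|f(s)|=Mh^2$. By Lemma 3.1(ii), $f$ has constant sign and $|f|\ge Mh^2/2$ on an interval $I$ of length $c\sqrt M\,h$. If this length is less than $7h$, then $M\le C$.

Otherwise, consider the region between the two curves over the middle subinterval of $I$ of length $h$. It has area at least $Mh^3/4$ and diameter at most $9h$, so it meets at most $121$ pixels. By (1), all points of these pixels have first normal coordinate in $I$. Within each of them, therefore, one of $D,\tilde D$ contains the other. Some gray level must then differ by at least $Mh/484$, and Step 1 forces $M\le484$. Thus $\|f\|_\infty\le Ch^2$. ∎

**PROPOSITION 3.1.** For $Q\in\mathcal Q_\beta$, in each scheme, $E\,\rho(\tilde x,x_D)\le Ch^{\nu/\beta}$.

**Proof.** We first find $s^*$ such that
$$|z^*-b(s^*)|\le C\xi,\qquad |b(s^*)-z_D|\ge R-C\xi.\tag{4}$$
For binary images,
$$|z^*-z_D|\ge R-\zeta-2|z_{\tilde D}-z_D|\ge R-C\xi.$$
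The point $z^*$ belongs to $D$, which lies in the disc of radius $R$ about $z_D$. Following the ray from $z_D$ outward from $z^*$ until it meets $\partial D$ gives (4). Under (G), write $z^*=b(s^*)+f(s^*)N(s^*)$. Comparing its distance from $z_{\tilde D}$ with that of $z_0+f(s_0)N(s_0)$ gives (4).

By (4), the distance from $s^*$ to $s_0$ along the contour is at most $L\omega_D(C\xi)$. The starting point in Step 3 is within $Ch$ of $b(s^*)$, so its first normal coordinate is within $Ch$ of $s^*$. Lemma 3.1(iii) now gives
$$\|\tilde\gamma-\gamma_D\|_\infty\le C\{h+\omega_D(C\xi)\}.$$
Since $R\ge r$ and $\gamma_D$ is $L_0$-Lipschitz, $\|\gamma_D\|\ge c$. Also $\rho(\tilde x,x_D)\le\sqrt2\,\|\tilde\gamma-\gamma_D\|/\|\gamma_D\|$.

Lemma 3.3 and Markov's inequality give $P(C\xi>2^ih^\nu\mid D)\le C2^{-i}$. Conditioning on $D$ and then applying (2), we obtain
$$E\,\omega_D(C\xi)\le E\,\omega_D(h^\nu)+C\sum_{i\ge0}2^{-i}E\,\omega_D(2^{i+1}h^\nu)\le Ch^{\nu/\beta}.$$
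Finally, $h\le h^{\nu/\beta}$ because $\nu\le2\le\beta$. ∎

## 4. Populations with Indistinguishable Images

In this section the observer may take $q$ images of each contour. The grids are known to the observer and may be chosen *adaptively*: each may depend on the previous images and on randomization independent of the contour. The *record* consists of all the grids and images. For a shape $m_0$, put $\varphi(x)=\rho(x,m_0)^2$.

**THEOREM 4.1.** Let $\beta\ge2$ and $q\ge1$. There are a shape $m_0\in P(\mathbf H)$ and positive constants $\delta,A_0,c,h_0$, depending only on $\beta$ and $q$, with the following property. For $h\le h_0$ and $\nu\in\{1,4/3,2\}$, there are finitely supported laws $Q_0,Q_1$ with spectral gap at least $1/2$ and
$$\varphi(\mu_E(Q_0))\le\delta^2-ch^{\nu/\beta},\qquad \varphi(\mu_E(Q_1))\ge\delta^2+ch^{\nu/\beta}.\tag{5}$$
Every contour in their supports is regular and convex, has curvature in $[1/2,2]$ and length at most $7$, and satisfies $\omega_D(\varepsilon)\le A_0\varepsilon^{1/\beta}$ for all $\varepsilon>0$. The following data have the same law under $Q_0$ and $Q_1$:

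(a) for $\nu=1$, the binary image on $h\mathbb Z^2$;

(b) for $\nu=4/3$, the record of $q$ binary images on adaptively chosen translates of arbitrary lattices of cell area at least $h^2$;

(c) for $\nu=2$, the record of $q$ gray-level images on adaptively chosen grids of mesh $h$.

By Blaschke's rolling theorem [5], a disc of radius $1/2$ rolls freely inside a convex curve of curvature at most $2$. These contours therefore belong to $\mathcal K$, and $Q_0,Q_1\in\mathcal Q_\beta$ when $A\ge A_0$.

The proof occupies the next four subsections. Constants in them depend only on $\beta$ and $q$.

### 4.1 A template and its perturbations

Choose even, $2\pi$-periodic $C^2$ functions $\psi_+,\psi_-$ that equal $|\theta|^\beta$ for $|\theta|\le1/2$, are positive on $[-\pi,\pi]\setminus\{0\}$, and satisfy
$$\int\psi_+\cos\theta\,d\theta>0>\int\psi_-\cos\theta\,d\theta .$$
For a convex combination $\psi$ of them and a small $\eta>0$, let
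$$D_*=\{z:\ |z|^2\le1-\eta\psi(\arg z)\}.$$
Its center of mass is real by symmetry, and equals $-(\eta/2\pi)\int\psi\cos\theta\,d\theta+O(\eta^2)$. By the intermediate value theorem, we may choose the combination so that the center is exactly $0$.

The template $D_*$ is then regular, with farthest point $1$, and is not a disc. Since $\psi(\theta)\ge c|\theta|^\beta$ on $[-\pi,\pi]$, it satisfies $\omega_{D_*}(\varepsilon)\le C\varepsilon^{1/\beta}$, with $C$ depending on $\eta$. Denote its length by $L_*$ and its centered parametrization by $\gamma_*$.

Let $\chi$ be a smooth function supported in $(-1,1)$, with
$$|\chi|\le1,\qquad \int\chi=0,\qquad \chi(0)=1,\qquad \chi''(0)<0,\qquad \chi(x)<1\ \text{ for }x\ne0.$$
Put $k=4q+1$. For a small width $w$, set
$$t=w^{2/\beta}\ge w,\qquad \theta_l=t+5lw,\qquad a_l=a\Big(1-\frac l{2k}\Big),\qquad l=1,\dots,k .$$
For $\sigma\in\{0,1\}^k$, define $D_\sigma=\{z:\ |z|^2\le U_\sigma(\arg z)\}$, where on $[-\pi,\pi]$
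$$U_\sigma(\theta)=1-\eta\psi(\theta)+w^2\sum_{l=1}^k\sigma_la_l\,\chi\Big(\frac{\theta-\theta_l}{w}\Big).$$
Thus $D_0=D_*$, and $\sigma$ specifies which of $k$ disjoint bumps are present.

We fix the constants in the following order.

1. Take $a\le1/2$ so small that, for all small $\eta$ and $w$, every $\partial D_\sigma$ has curvature in $[1/2,2]$ and length at most $7$. This is possible because $\|U_\sigma-1\|_{C^2}\le C(a+\eta)$.
2. Take $0<x_0\le2^{-k-1}$ with $\chi''\le\chi''(0)/2$ on $[-x_0,x_0]$. Put
$$\Delta=\frac a2\min\Big\{\frac1k,\ 1-\max_{|x|\ge x_0}\chi(x)\Big\}>0.$$
3. Take $\eta$ small enough for the preceding requirements and for $\eta(5k+2)^\beta\le\Delta/4$.

From now on $w$ is sufficiently small. All bumps lie over the interval $I=[t,t+(5k+1)w]$, on which
$$0\le\eta\psi\le\eta(5k+2)^\beta t^\beta\le\Delta w^2/4.\tag{6}$$

### 4.2 Location of the farthest point

For $\sigma\ne0$, let $l(\sigma)=\min\{l:\sigma_l=1\}$ be the index of the tallest bump present.

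**LEMMA 4.1.** Each $D_\sigma$ is regular and satisfies $\omega_{D_\sigma}(\varepsilon)\le A_0\varepsilon^{1/\beta}$. The argument $\theta^*_\sigma$ of its farthest point is $0$ for $\sigma=0$, and is within $x_0w$ of $\theta_{l(\sigma)}$ otherwise. With $\tau_\sigma=\theta_\sigma^*/L_*$,
$$\gamma_{D_\sigma}(u)=\gamma_*(u+\tau_\sigma)+O(t^2)\qquad\text{uniformly in }u.\tag{7}$$

**Proof.** The case $\sigma=0$ was treated above, so let $\sigma\neq0$. On $I$ we have $U_\sigma-U_0=O(w^2)$. Both $U_\sigma'$ and $U_0'$ are $O(w)$ there, because $t^{\beta-1}=w^2/t\le w$. The arclength densities $\{U+U'^2/(4U)\}^{1/2}$ of the two contours thus differ by $O(w^2)$ on $I$, and agree elsewhere.

It follows that the lengths, the arclengths as functions of $\theta$, and the centers of mass all differ by $O(w^3)$. In particular, the squared distance $F(\theta)$ from $z_{D_\sigma}$ to the boundary point of argument $\theta$ satisfies
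$$\|F-U_\sigma\|_{C^2}=O(w^3).$$

Write $l=l(\sigma)$ and $W=(\theta_l-x_0w,\theta_l+x_0w)$. Outside $W$, the sum of the bumps is at most $(a_l-\Delta)w^2$. By (6),
$$F(\theta_l)-F(\theta)\ge\Delta w^2/2+\eta\psi(\theta)\ge c\,(w^2+|\theta|^\beta),\qquad\theta\in[-\pi,\pi]\setminus W.\tag{8}$$
On $W$ we have $\psi''\ge0$, and hence $F''\le a\chi''(0)/4+O(w^3)\le-c$. Thus $F$ has a unique maximizer $\theta_\sigma^*$, which lies in $W$. Moreover,
$$F(\theta^*_\sigma)-F(\theta)\ge c\,|\theta-\theta^*_\sigma|^\beta\qquad\text{on }[-\pi,\pi].$$
On $W$ this follows from strong concavity and $\beta\ge2$. Outside $W$ it follows from (8) and $|\theta_\sigma^*|^\beta\le Cw^2$. Since angle and arclength are comparable, we obtain the bound on $\omega_{D_\sigma}$.

The arclength density of the template is $1+O(\theta^2)$. Its normalized arclength from $0$ to $\theta^*_\sigma$ is therefore $\tau_\sigma+O(t^3)$. Points of the two contours with the same argument differ by $O(w^2)$. Together with the first paragraph and $w\le t$, this proves (7). ∎

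### 4.3 Separation of the mean shapes

Let $P_0$ and $P_1$ be the laws of $D_\sigma$ when $\sigma$ is uniform on the vectors of even and odd parity, respectively. Let $\bar\tau_0,\bar\tau_1$ be the corresponding means of $\tau_\sigma$.

For each $l<k$, the vectors with $l(\sigma)=l$ are equally divided between the two parities. The only vector with $l(\sigma)=k$ is odd, and the zero vector has $\tau_0=0$. Hence Lemma 4.1 gives
$$L_*(\bar\tau_1-\bar\tau_0)\ge2^{1-k}\theta_k-2x_0w\ge2^{-k}t.$$
Thus $\tau=(\bar\tau_1-\bar\tau_0)/4$ lies between $ct$ and $Ct$.

The curve $J(u)=j([\gamma_*(\cdot+u)])$ is $C^2$ in the Hilbert–Schmidt norm, and
$$\dot J:=J'(0)=\frac{\gamma_*'\otimes\gamma_*+\gamma_*\otimes\gamma_*'}{\|\gamma_*\|^2}.$$
If $\dot J$ were zero, applying it to $\gamma_*$ would show that $\gamma_*'$ is a constant multiple of $\gamma_*$. The template would then be a disc. So $\dot J\ne0$. By (7),
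$$j(x_{D_\sigma})=J(0)+\tau_\sigma\dot J+O(t^2).$$
The template is symmetric about the real axis, so the mirror image of $D_\sigma$ in that axis satisfies the same formula with $-\tau_\sigma$.

Let $P_0',P_1'$ be the mirror images of the two laws, and define
$$Q_i=\tfrac12P_i+\tfrac14P_0'+\tfrac14P_1',\qquad i=0,1.\tag{9}$$
Then $\mu(Q_0)=J(-\tau)+O(t^2)$ and $\mu(Q_1)=J(\tau)+O(t^2)$. Since $J(\pm\tau)$ are rank one projections, both spectral gaps are $1-O(t^2)$. Lemma 2.1 yields
$$j(\mu_E(Q_0))=J(0)-\tau\dot J+O(t^2),\qquad j(\mu_E(Q_1))=J(0)+\tau\dot J+O(t^2).$$

Fix a small $u_0>0$ such that $\langle\dot J,J(0)-J(-u_0)\rangle>0$. Set $m_0=[\gamma_*(\cdot-u_0)]$ and $\delta=\|J(0)-J(-u_0)\|$. Neither depends on $w$. Expanding the squared norm gives
$$\varphi(\mu_E(Q_0))\le\delta^2-ct,\qquad\varphi(\mu_E(Q_1))\ge\delta^2+ct.$$
We now take $w=c_*h^{\nu/2}$, with a small constant $c_*$ to be chosen below. Then $t=c_*^{2/\beta}h^{\nu/\beta}$, and (5) follows.

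### 4.4 Equality of the image distributions

Define the windows
$$B_l=\{z:\ |\arg z-\theta_l|\le w,\ \ \big||z|^2-1\big|\le w^2\}.$$
By (6), switching $\sigma_l$ changes $D_\sigma$ only inside $B_l$. Since $\int\chi=0$, the switch also preserves the area of $D_\sigma\cap B_l$.

**LEMMA 4.2.** The windows lie in a common rectangle with sides $Cw$ and $Cw^2$. No straight line meets three of them.

**Proof.** After rotation by $-t$, all their points have argument in $[0,(5k+1)w]$ and modulus $1+O(w^2)$. This proves the first assertion.

Distinct windows are separated by an angle of at least $3w$, and hence by a distance of at least $2w$. Suppose $z_1,z_2,z_3$ lie in distinct windows and $z_2=(1-\lambda)z_1+\lambda z_3$, with $0<\lambda<1$. Then
$$4w^2\le|z_1-z_2|\,|z_2-z_3|=(1-\lambda)|z_1|^2+\lambda|z_3|^2-|z_2|^2\le2w^2,$$
a contradiction. ∎

**Completion of the proof of Theorem 4.1.** By (9), it suffices to compare the data under $P_0$ and $P_1$.

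In case (a), choose $c_*$ so that the short side of the rectangle is less than $h$. Apply one rigid motion to all the contours, placing the rectangle strictly between two rows of $h\mathbb Z^2$. Their shapes do not change, and all the $D_\sigma$ now have the same image.

In case (b), call a window *exposed* if it contains a lattice point. Choose $c_*$ so that the rectangle has area less than $h^2/2$. Three noncollinear lattice points span a triangle of area at least $h^2/2$, so the lattice points in the rectangle are collinear. By Lemma 4.2, each lattice exposes at most two windows. Switching the bump in an unexposed window leaves the image unchanged.

In case (c), call a window *exposed* if it meets a pixel edge. Choose $c_*$ so that the rectangle has diameter less than $h$. It then meets at most two of the lines that bound the pixels, so at most four windows are exposed. An unexposed window lies inside one pixel. Switching its bump preserves area, and therefore preserves every gray level.

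In both (b) and (c), fix the observer's randomization and run the procedure on $D_\sigma$. At most $4q<k$ windows are exposed in all. Let $l$ be the first index that is never exposed, and switch $\sigma_l$. The first image is unchanged, so the second grid is unchanged. By induction, the whole record is unchanged, and so is the index $l$.

This defines an involution of $\{0,1\}^k$ that reverses parity and preserves the record. The record thus has the same law under $P_0$ and $P_1$. ∎

## 5. The Minimax Rate for the Extrinsic Mean Shape

Let $\tilde x_1,\dots,\tilde x_n$ be the shapes reconstructed in Section 3. Their VW sample mean $\tilde\mu_{E,n}$ is a leading eigenline of $n^{-1}\sum_ij(\tilde x_i)$.

**THEOREM 5.1.** Let $\beta\ge2$, and let $A$ exceed a constant depending only on $\beta$. In each scheme of Definition 2.3, for all $n\ge1$ and $h\le h_0$,
$$c\,(n^{-1/2}+h^{\nu/\beta})\ \le\ \inf_{\hat\mu}\sup_{Q\in\mathcal Q_\beta}E\,\rho(\hat\mu,\mu_E(Q))\ \le\ C\,(n^{-1/2}+h^{\nu/\beta}).$$
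The infimum is over all estimators based on the images, and $\tilde\mu_{E,n}$ attains the upper bound. The lower bound remains valid if the grids are revealed and all contours are convex with $\omega_D(\varepsilon)\le A\varepsilon^{1/\beta}$.

**Proof.** Since $\|j(x)\|=1$, Proposition 3.1 gives
$$E\Big\|\frac1n\sum_ij(\tilde x_i)-\mu(Q)\Big\|\le n^{-1/2}+Ch^{\nu/\beta}.$$
The upper bound follows from Lemma 2.1.

For the lower bound, apply Theorem 4.1 with $q=1$. The $n$ images and grids have the same joint law under $Q_0$ and $Q_1$. Since $\varphi$ is Lipschitz, (5) shows that the two means are at least $ch^{\nu/\beta}$ apart. By the triangle inequality, every estimator has at least half this expected error under one of the two laws.

It remains to obtain the term $n^{-1/2}$. As $\eta\to0$, the shapes of the templates in Section 4.1 converge to that of the circle without equaling it. We can therefore fix two templates whose shapes $x,y$ satisfy $0<\rho(x,y)\le1$. Give them probabilities $1/2\pm\epsilon$ and $1/2\mp\epsilon$, where $\epsilon=1/(8\sqrt n)$.

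The two mean operators act on the span of $x$ and $y$, have trace one, and have the same gap
$$G=\{1-2(1/4-\epsilon^2)\rho(x,y)^2\}^{1/2}\in[1/2,1].$$
On this span, with identity $\mathrm{Id}$, their leading projections are $\mathrm{Id}/2+(\mu-\mathrm{Id}/2)/G$. The VW means are therefore at distance $2\epsilon\rho(x,y)/G\ge cn^{-1/2}$.

The Kullback–Leibler divergence between the two laws of the $n$ exact contours is at most $32n\epsilon^2/3=1/6$. Le Cam's two-point bound (see Tsybakov (2009) [16], Chapter 2) gives risk at least $cn^{-1/2}$, even with exact contours. Taking the larger of the two lower bounds completes the proof. ∎

## 6. The Neighborhood Hypothesis Test for Digitized Contours

Consider the hypothesis $H_0:\varphi(\mu_E(Q))\le\delta^2$. For a self-adjoint Hilbert–Schmidt operator $B$ with a simple largest eigenvalue, let $\Phi(B)$ be the value of $\varphi$ at its leading eigenline. For exact shapes $x_1,\dots,x_n$, put $B_n=n^{-1}\sum_i j(x_i)$. The statistic of Theorem 2.2 in [7] can be written as
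$$T_n=\frac{\sqrt n\,\{\Phi(B_n)-\delta^2\}}{s_n},\qquad s_n^2=\frac1n\sum_{i=1}^n\{d_{B_n}\Phi(j(x_i)-B_n)\}^2 .$$
Let $\tilde T_n$ be the same statistic computed from $\tilde x_1,\dots,\tilde x_n$. Write $\sigma^2(Q)$ for the variance of $d_{\mu(Q)}\Phi(j(x_D))$.

**THEOREM 6.1.** Fix a scheme of Definition 2.3, and let $h=h_n\to0$.

(i) Suppose $nh_n^{2\nu/\beta}\to0$, and fix any $m_0$ and $\delta>0$. Let $Q^{(n)}\in\mathcal Q_\beta$ be such that $\sigma^2(Q^{(n)})$ is bounded away from zero and $\sqrt n\{\varphi(\mu_E(Q^{(n)}))-\delta^2\}$ is bounded. Then $\tilde T_n-T_n\to0$ in probability.

(ii) Suppose $nh_n^{2\nu/\beta}\to\infty$. Take $m_0,\delta,A_0$ from Theorem 4.1 with $q=1$, and let $A\ge A_0$. There are $Q^{(n)}\in\mathcal Q_\beta$ with
$$\sqrt n\,\{\varphi(\mu_E(Q^{(n)}))-\delta^2\}\to\infty$$
at which, for all large $n$, every image-based test of level $\alpha$ for $H_0$ over $\mathcal Q_\beta$ has power at most $\alpha$.

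**Proof.** By the resolvent integral formula for a spectral projection, $\Phi$ has uniformly bounded first and second derivatives on the ball of radius $g/4$ about $\mu(Q^{(n)})$. With probability tending to one, this ball contains both $B_n$ and its reconstructed counterpart.

Proposition 3.1 gives $n^{-1}\sum_i\rho(\tilde x_i,x_i)=O_P(h_n^{\nu/\beta})$. Reconstruction therefore changes the numerator of $T_n$ by $O_P(\sqrt n\,h_n^{\nu/\beta})=o_P(1)$, and changes $s_n^2$ by $o_P(1)$. The numerator is $O_P(1)$, and $s_n^2-\sigma^2(Q^{(n)})\to0$ in probability because the summands are bounded. This proves (i).

For (ii), let $Q^{(n)}$ be the law $Q_1$ of Theorem 4.1 at mesh $h_n$. Every test has the same rejection probability under $Q_1$ as under $Q_0$, and $Q_0$ satisfies $H_0$ by (5). ∎

**REMARK 6.1.** Under the conditions of (i), the digital test has the asymptotic level and local power of the exact test. The dividing order for $1/h$ is thus $n^{\beta/(2\nu)}$. For $\beta=2$, this gives the last column of the table in Section 1.

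## 7. Discussion

The root-$n$ theory of [7] carries over to digital images when the resolution grows fast enough with the sample size. Theorems 5.1 and 6.1 identify the required order over $\mathcal Q_\beta$. Random rotation improves the exponent for binary images by a factor of $4/3$. Theorem 4.1 shows that hexagonal or sheared lattices, adaptive positioning and any fixed number of repeated exposures cannot improve it further.

Two features account for the obstruction. The first is the choice of starting point. By Lemma 3.1, every scheme recovers the parametrized curve to within $O(h)$ apart from that choice. The second is the periodicity of the grid. If the grid is replaced by a Poisson process with known positions, the black points form a Cox process directed by a multiple of $1_D(z)\,dz$. The law of a Cox process determines that of its directing measure (Kallenberg (2017) [10]), so distinct populations then give distinct distributions of data.

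Our results concern worst-case orders for $C^2$ contours and noise-free images. The least favorable populations depend on $h$, and classes with uniformly bounded higher derivatives may admit better exponents, which we have not determined. We have also not studied the computational cost of the reconstruction in Section 3.
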